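\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{A Short Derivation of the Asymptotic Null Distribution of the
Relative Density of the Random $r$-Factor Proximity Catch Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative density of the $r$-factor proximity catch digraph is a statistic
for testing spatial segregation and association. Ceyhan, Priebe, and Wierman
showed that it is asymptotically normal for uniform data in a triangle. They
found its asymptotic variance by classifying the polygons formed by the points
that catch a given point, and integrating over each case. This article proves
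their theorem, for every $r$, without that classification. The proximity region
of a uniform point is a triangle placed at a random corner, with a size that is
independent of the corner. This gives one expression for the asymptotic
variance on the whole range $r\ge1$, and every term can be evaluated by hand.
It also shows that the variance is positive for every finite $r$.
\end{abstract}

\section{Introduction}
Random digraphs built from two classes of points are used in classification and
in spatial statistics. \citet{PDM} defined the class cover catch digraph and
studied its domination number on the line. \citet{CP} used triangular
neighborhoods in place of balls, and based a spatial test on the domination
number of the resulting $r$-factor proximity catch digraph.

\citet{CPW04,CPW06} proposed the relative density of this digraph as a test
statistic. Their main result, Theorem~2 below, is a central limit theorem with
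explicit mean and variance. The normal limit comes from the theory of
$U$-statistics, and nearly all of the work lies in the variance. The set of
points that send an arc to a given point is a polygon with seven possible
shapes. In \citet{CPW04}, one sixth of the triangle is accordingly cut into six,
six, four, and two cells for four ranges of $r$, and products of polygon areas
are integrated cell by cell. Later accounts such as \citet{C10} refer back to
this work for the proof, and we know of no other derivation.

In this article we never determine the shape of that polygon. Its area is a sum
of three values of one quadratic spline. The mean square of its area is the
expected overlap of two independent triangles. The remaining mixed moment
follows from the spline formula.

Several ingredients are borrowed. The splitting of the variance into three
moments is that of \citet{CPW04}, and the projection argument is due to
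\citet{H48}. \citet{MC} used barycentric coordinates for these digraphs, in
particular to describe the vertex regions. The spline is the classical law of
the largest of three uniform spacings \citep{F29}, and the exchange of coverage
probabilities for expected areas is the device of \citet{R44}. What we need from
these sources is proved below.

Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:normal}
states the theorem and proves the normal limit. The mean and variance are
derived in Appendix~1. Appendix~2 multiplies out the result to match the
published polynomials.

\section{Preliminaries}\label{sec:prelim}

\subsection{$r$-Factor Proximity Maps}
Let $T$ be the closed triangle with non-collinear vertices $\y_1,\y_2,\y_3$.
The segments from its centroid to the midpoints of its edges divide it into
three \emph{vertex regions} $R(\y_j)\ni\y_j$, with shared boundary points
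assigned arbitrarily. Let $x\in R(\y_j)$ and $r\in[1,\infty)$. The line through
$x$ parallel to the edge opposite $\y_j$ cuts off a triangle at $\y_j$. Dilate
this triangle about $\y_j$ by the factor $r$ and intersect it with $T$. The
result is the \emph{$r$-factor proximity region} $N(x)$. For $r=\infty$, put
$N(x)=T$. In all cases $N(\y_j)=\{\y_j\}$.

\subsection{Data-Random Proximity Catch Digraphs}
Throughout we assume the null hypothesis, under which $X,X_1,X_2,\dots$ are
independent and uniform on $T$. The \emph{proximity catch digraph} on
$X_1,\dots,X_n$ has an arc from $X_i$ to $X_j$, $i\ne j$, when $X_j\in N(X_i)$.
The probabilities that a point $x$ sends and receives an arc are
\[
f(x)=P\bigl(X\in N(x)\bigr),\qquad g(x)=P\bigl(x\in N(X)\bigr).
\]
A function on $T$ written without an argument inside $P$, $\E$, or $\Var$ is
evaluated at $X$. We write $t_+=\max(t,0)$.

\subsection{Relative Density}
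Let $h_{ij}\in\{0,1,2\}$ count the arcs between $X_i$ and $X_j$. The
\emph{relative density} is
\[
\rho_n(r)=\frac1{n(n-1)}\sum_{i<j}h_{ij}.
\]
Put $\mu(r)=\E[\rho_n(r)]$ and $\nu(r)=\Cov[h_{12},h_{13}]$. Given $X_1$, the
variables $h_{12}$ and $h_{13}$ are independent with mean $f(X_1)+g(X_1)$. Hence
\begin{equation}\label{eq:split}
\mu=\E[f]=\E[g],\qquad
\nu=\Var[f+g]=\E[f^2]+2\,\E[fg]+\E[g^2]-4\mu^2 .
\end{equation}

\head{Lemma 1 (Hoeffding):}
$\sqrt n\,(\rho_n-\mu)\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,\nu)$
as $n\to\infty$.

\head{Proof:}
With $\eta_{ij}=\I\{X_j\in N(X_i)\}-f(X_i)-g(X_j)+\mu$ we have
\[
\rho_n-\mu=\frac1n\sum_i\bigl(f(X_i)+g(X_i)-2\mu\bigr)
+\frac1{n(n-1)}\sum_{i\ne j}\eta_{ij}.
\]
The bounded variable $\eta_{ij}$ has conditional mean zero given $X_i$, and also
given $X_j$. So $\E[\eta_{ij}\eta_{kl}]=0$ unless $\{i,j\}=\{k,l\}$, and the
last term has second moment $O(n^{-2})$. The ordinary central limit theorem
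applies to the first term. $\blacksquare$

\section{Asymptotic Normality Under the Null Hypothesis}\label{sec:normal}

\subsection{Geometry Invariance}
Let $1-u_j(x)$ be the barycentric coordinate of $x$ at $\y_j$. This identifies
$T$ affinely with
\[
\{u\in[0,1]^3:\ u_1+u_2+u_3=2\}.
\]
For a uniform point, any two coordinates have joint density $2$ on
$\{(s,t)\in[0,1]^2:s+t\ge1\}$. Hence the \emph{corner triangles}
$C_j(s)=\{u_j\le s\}$ satisfy, for $s,t\in[0,1]$ and $j\ne k$,
\begin{equation}\label{eq:corner}
P\bigl(X\in C_j(s)\bigr)=s^2,\qquad
P\bigl(X\in C_j(s)\cap C_k(t)\bigr)=(s+t-1)_+^2 .
\end{equation}
The medians are the lines $u_j=u_k$, so $R(\y_j)$ is the set where $u_j$ is the
smallest coordinate. Dilation about $\y_j$ by $r$ multiplies $u_j$ by $r$. Thus
for finite $r$ and $x\in R(\y_j)$,
\begin{equation}\label{eq:N}
N(x)=C_j\bigl(L(x)\bigr),\qquad\text{where}\quad
L=\min(1,rm),\quad m=\min(u_1,u_2,u_3).
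\end{equation}
Nothing in this description depends on the shape of $T$, and
$\rho_n(\infty)=1$ almost surely. This proves the first theorem of
\citet{CPW04}.

\head{Theorem 1:}
For each $r\in[1,\infty]$, the distribution of $\rho_n(r)$ is the same for all
triangles $T$.

\subsection{The Limiting Distribution}
Define
\[
F(t)=P(m>t),\qquad S_\theta=\sum_{j=1}^3(u_j-\theta)_+^2 .
\]

\head{Lemma 2:}
For $t\ge0$ and $r\in[1,\infty)$,
\begin{gather}
F(t)=1-3\Bigl[t^2-4\bigl(t-\tfrac12\bigr)_+^2+3\bigl(t-\tfrac23\bigr)_+^2\Bigr],
\label{eq:F}\\
f=L^2,\qquad
g=\frac13\sum_{j=1}^3F(u_j/r)=1-\frac{S_0-4S_{r/2}+3S_{2r/3}}{r^2}.
\label{eq:fg}
\end{gather}

\head{Proof:}
For $t\le1/2$, the set $\{m>t\}$ is $T$ with the three non-overlapping corners
$C_j(t)$ removed, so $F(t)=1-3t^2$. For $1/2\le t\le2/3$, it is the interior of
the \emph{central triangle} whose vertices are the permutations of
$(t,t,2-2t)$. Its edges are $2-3t$ times as long as those of $T$, so
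$F(t)=(2-3t)^2$. For $t\ge2/3$ it is empty. This is \eqref{eq:F}.

The identity $f=L^2$ follows from \eqref{eq:corner} and \eqref{eq:N}. Let $J$
be the index of the vertex region containing $X$. By symmetry, $J$ is uniform
on $\{1,2,3\}$ and independent of $m(X)$. Since $u_J(x)\le1$, we have
$x\in N(X)$ exactly when $m(X)\ge u_J(x)/r$. As $F$ is continuous, averaging
over $J$ gives the formula for $g$. $\blacksquare$

\head{Theorem 2 \citep{CPW04}:}
For $r\in[1,\infty)$ we have $\nu(r)>0$ and
\[
\frac{\sqrt n\,\bigl(\rho_n(r)-\mu(r)\bigr)}{\sqrt{\nu(r)}}
\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,1).
\]
The mean is
\[
\mu(r)=\begin{cases}
\frac{37}{216}r^2&\text{for }r\in[1,3/2),\\[2pt]
-\frac18r^2+4-8r^{-1}+\frac92r^{-2}&\text{for }r\in[3/2,2),\\[2pt]
1-\frac32r^{-2}&\text{for }r\in[2,\infty).
\end{cases}
\]
On $[1,4/3)$, $[4/3,3/2)$, $[3/2,2)$, and $[2,\infty)$, respectively, $\nu(r)$
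equals
\begin{align*}
\nu_1(r)&=\bigl[3007r^{10}-13824r^9+898r^8+77760r^7-117953r^6+48888r^5\\
&\qquad-24246r^4+60480r^3-38880r^2+3888\bigr]\big/\bigl[58320r^4\bigr],\\
\nu_2(r)&=\bigl[5467r^{10}-37800r^9+61912r^8+46588r^6-191520r^5\\
&\qquad+13608r^4+241920r^3-155520r^2+15552\bigr]\big/\bigl[233280r^4\bigr],\\
\nu_3(r)&=-\bigl[7r^{12}-72r^{11}+312r^{10}-5332r^8+15072r^7+13704r^6-139264r^5\\
&\qquad+273600r^4-242176r^3+103232r^2-27648r+8640\bigr]\big/\bigl[960r^6\bigr],\\
\nu_4(r)&=\bigl[15r^4-11r^2-48r+25\bigr]\big/\bigl[15r^6\bigr].
\end{align*}
For $r=\infty$ the statistic equals $1$ almost surely.

\head{Proof:}
For $r=\infty$ the digraph is almost surely complete. Let $r$ be finite, and
consider the edge $u=(t,1-t,1)$, $0\le t\le1$, of $T$. Along it $g$ is
differentiable, by \eqref{eq:fg}. But $f=\min\{1,rt,r(1-t)\}^2$ has a positive
left derivative and a nonpositive right derivative at $t=\min(1/2,1/r)$. So the
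continuous function $f+g$ is not constant on $T$, and $\nu(r)>0$ by
\eqref{eq:split}. Lemma~1 now gives the limit. The formulas for $\mu$ and $\nu$
are proved in the appendices. $\blacksquare$

\section{Discussion}
The derivation accounts for the breakpoints in Theorem~2. The values $r=2$ and
$r=3/2$ are the reciprocals of the knots of $F$. The value $r=4/3$ is where
$r/2$ passes $2/3$, the largest value of $m$. It affects only one term of the
variance formula \eqref{eq:nu} below, and
\begin{equation}\label{eq:diff}
\nu_1(r)=\nu_2(r)-\frac{(4+r)(4-3r)^5}{8640}.
\end{equation}

The formulas in Theorem~2 agree with the published ones. They give
$\nu(1)=18/58320=1/3240$, so the value $34/58320$ quoted after the theorem in
\citet{CPW04,CPW06} should be corrected. The moments under the segregation and
association alternatives, which those papers also study, are not part of
Theorem~2 and are not treated here.

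\section*{Appendix 1: Derivation of $\mu(r)$ and $\nu(r)$}
Let $r\in[1,\infty)$, and let $J',m',L'$ be the values of $J,m,L$ at an
independent uniform point $X'$.

\subsection*{Derivation of $\mu(r)$ and Four Related Moments}
By Lemma~2, $\mu=\E[L^2]$ and $\E[f^2]=\E[L^4]$. We evaluate these together with
\[
\lambda=\E[L],\qquad A=\E\bigl[\min(L,L')^2\bigr],\qquad B=\E[L^2S_0].
\]

For $B$ we need $G(t)=\E[S_0\,\I\{m>t\}]$. The mean of a quadratic polynomial
over a triangle is the average of its values at the edge midpoints. (In the
barycentric coordinates $w_j$ of that triangle, both equal $1/6$ for $w_j^2$
and $1/12$ for $w_jw_k$, $j\ne k$, and these monomials span the quadratics.)
The edge midpoints of $C_1(t)$ are
\[
(t/2,\,1-t/2,\,1),\qquad(t/2,\,1,\,1-t/2),\qquad(t,\,1-t/2,\,1-t/2),
\]
and those of the central triangle in Lemma~2 are the permutations of the last
point. So $S_0=\sum u_j^2$ has mean $2-\frac43t+\frac56t^2$ over $C_j(t)$, in
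particular $\frac32$ over $T$, and mean $2-2t+\frac32t^2$ over the central
triangle. Weighting by the areas gives
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l|c}
 &0\le t\le1/2&1/2\le t\le2/3&t\ge2/3\\\hline
F&1-3t^2&4-12t+9t^2&0\\
F^2&1-6t^2+9t^4&16-96t+216t^2-216t^3+81t^4&0\\
G&\frac32-6t^2+4t^3-\frac52t^4&8-32t+48t^2-36t^3+\frac{27}2t^4&0
\end{array}
\]

Since $L^k=kr^k\int_0^{1/r}t^{k-1}\I\{m>t\}\,dt$, each of the five moments has
the form
\[
kr^k\int_0^{1/r}t^{k-1}H(t)\,dt .
\]
Here $H=F$ for $\E[L^k]$, while $(H,k)=(F^2,2)$ for $A$ and $(H,k)=(G,2)$ for
$B$. While $1/r$ stays in an interval on which $H(t)=\sum c_it^i$, this equals
\[
\gamma\,r^k+\sum_i\frac{k}{k+i}\,c_i\,r^{-i}
\]
for a constant $\gamma$. We have $\gamma=0$ for $r\ge2$, and continuity at $r=2$
and $r=3/2$ determines the other two constants. The results are
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.5}
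\begin{array}{c|l|l|l}
 &r\ge2&3/2\le r\le2&1\le r\le3/2\\\hline
\lambda&1-\frac1{r^2}&-\frac r2+4-\frac6r+\frac3{r^2}&\frac7{18}r\\
\mu&1-\frac3{2r^2}&-\frac{r^2}8+4-\frac8r+\frac9{2r^2}&\frac{37}{216}r^2\\
\E[f^2]&1-\frac2{r^2}&-\frac{r^4}{80}+4-\frac{48}{5r}+\frac6{r^2}
 &\frac{781}{19440}r^4\\
A&1-\frac3{r^2}+\frac3{r^4}
 &-\frac{29r^2}{80}+16-\frac{64}r+\frac{108}{r^2}-\frac{432}{5r^3}+\frac{27}{r^4}
 &\frac{241}{2160}r^2\\
B&\frac32-\frac3{r^2}+\frac8{5r^3}-\frac5{6r^4}
 &-\frac{11r^2}{48}+8-\frac{64}{3r}+\frac{24}{r^2}-\frac{72}{5r^3}+\frac9{2r^4}
 &\frac{529}{2160}r^2
\end{array}
\end{equation}
Row by row, the common values of adjacent pieces are
$\frac34,\frac58,\frac12,\frac7{16},\frac{431}{480}$ at $r=2$ and
$\frac7{12},\frac{37}{96},\frac{781}{3840},\frac{241}{960},\frac{529}{960}$ at
$r=3/2$. The second row is the mean in Theorem~2.

\subsection*{Derivation of $\nu(r)$}
By \eqref{eq:split} it remains to find $\E[g^2]$ and $\E[fg]$. Each has a
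single formula for all $r\ge1$.

\head{Lemma 3:}
With $D=1-8(1-r/2)_+^6+6(1-2r/3)_+^6$,
\[
\E[g^2]=\frac A3+\frac23(2\mu-1)+\frac43(1-\lambda)^2-\frac D{15r^4}.
\]

\head{Proof:}
Since $g(x)^2=P\bigl(x\in N(X)\cap N(X')\bigr)$, Fubini's theorem shows that
$\E[g^2]$ is the expected fraction of $T$ covered by $C_J(L)\cap C_{J'}(L')$.
The event $J=J'$ has probability $1/3$ and is independent of $(L,L')$. So by
\eqref{eq:corner},
\[
\E[g^2]=\tfrac13A+\tfrac23\,\E\bigl[(L+L'-1)_+^2\bigr].
\]
Now
\[
(L+L'-1)_+^2=(L+L'-1)^2-(1-rm-rm')_+^2,
\]
because $(1-L-L')_+=(1-rm-rm')_+$: both sides vanish if $rm>1$ or $rm'>1$. The
first term on the right has mean $2\mu-1+2(1-\lambda)^2$.

For the second term, \eqref{eq:F} shows that $m$ has density
$6\bigl[t-4(t-\frac12)_++3(t-\frac23)_+\bigr]$ on $[0,\infty)$. The integral of
$ss'(1-s-s')^2$ over $\{s,s'\ge0,\ s+s'\le1\}$ is $1/360$. After a shift and a
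rescaling this gives, for $\alpha,\beta\ge0$,
\[
\int_0^\infty\!\!\int_0^\infty(t-\alpha)_+(t'-\beta)_+(1-rt-rt')_+^2\,dt\,dt'
=\frac{(1-r\alpha-r\beta)_+^6}{360\,r^4}.
\]
Sum over $\alpha,\beta\in\{0,\frac12,\frac23\}$ with the weights from the
density. The terms with $\alpha,\beta\ge\frac12$ vanish because $r\ge1$. What
remains is $\E[(1-rm-rm')_+^2]=D/(10r^4)$. $\blacksquare$

\head{Lemma 4:}
Let $K(\theta)=\E[m^2S_\theta]$. Then
\[
\E[fg]=\mu-\frac B{r^2}+4K(r/2)-3K(2r/3).
\]
Moreover $K(\theta)=0$ for $\theta\ge1$, and for $1/2\le\theta\le1$,
\begin{equation}\label{eq:K}
K(\theta)=\frac{17}{60}-\frac9{10}\theta+\frac78\theta^2
-\frac12\theta^4+\frac3{10}\theta^5-\frac7{120}\theta^6
-\frac9{40}(2+\theta)\Bigl(\frac23-\theta\Bigr)_+^5 .
\end{equation}

\head{Proof:}
Where $S_{r/2}$ or $S_{2r/3}$ is nonzero, some $u_j$ exceeds $r/2$. The other
two coordinates have sum $2-u_j$, so $m\le1-r/4\le1/r$, the last step being
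$(r-2)^2\ge0$. Hence $f=r^2m^2$ at all such points. Multiplying the formula for
$g$ in \eqref{eq:fg} by $f$ and taking means gives the first assertion.

Clearly $S_\theta=0$ for $\theta\ge1$. Let $1/2\le\theta\le1$. By symmetry we
may keep only the term $j=1$ of $S_\theta$ and assume $u_2\le u_3$, at the cost
of a factor $6$. Since $(u_1,u_2)$ has density $2$,
\[
K(\theta)=\int_\theta^1(s-\theta)^2\,q(s)\,ds,\qquad
q(s)=12\int_{1-s}^{1-s/2}\min(s,t)^2\,dt .
\]
To find $q(s)$, integrate $t^2$, and if $s<2/3$ subtract the integral of
$t^2-s^2$ over $[s,1-s/2]$. This gives
\[
q(s)=\Bigl(6s-9s^2+\frac72s^3\Bigr)-\Bigl(18z^2-\frac{27}2z^3\Bigr),
\qquad z=\Bigl(\frac23-s\Bigr)_+ .
\]
We now use $\int_0^c(c-s)^2s^i\,ds=2c^{i+3}/[(i+1)(i+2)(i+3)]$. For the first
bracket write $\int_\theta^1=\int_0^1-\int_0^\theta$. The two parts give the
first three and the next three terms of \eqref{eq:K}. With
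$c=(\frac23-\theta)_+$, the second bracket contributes
$-\frac35c^5+\frac9{40}c^6$, which is the last term. $\blacksquare$

\medskip
Substituting Lemmas~3 and~4 into \eqref{eq:split}, we obtain for every
$r\in[1,\infty)$
\begin{equation}\label{eq:nu}
\begin{split}
\nu(r)={}&\E[f^2]+2\Bigl[\mu-\frac B{r^2}+4K(r/2)-3K(2r/3)\Bigr]\\
&+\Bigl[\frac A3+\frac23(2\mu-1)+\frac43(1-\lambda)^2-\frac D{15r^4}\Bigr]
-4\mu^2 ,
\end{split}
\end{equation}
where every term is given by \eqref{eq:table}, \eqref{eq:K}, and the definition
of $D$.

\section*{Appendix 2: The Piecewise Form of $\nu(r)$}
It remains to collect powers of $r$ in \eqref{eq:nu}. Each table lists the
coefficients of its four summands, multiplied by a common denominator.

For $r\ge2$ we have $D=1$, and both $K$ terms vanish. The coefficients times
$15$ are
\[
\begin{array}{l|rrrr|r}
 &\E[f^2]&2\,\E[fg]&\E[g^2]&-4\mu^2&\text{sum }(\nu_4)\\\hline
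1&15&30&15&-60&0\\
r^{-2}&-30&-90&-45&180&15\\
r^{-4}&&90&34&-135&-11\\
r^{-5}&&-48&&&-48\\
r^{-6}&&25&&&25
\end{array}
\]

For $3/2\le r\le2$ we have $D=1-8(1-r/2)^6$ and $K(2r/3)=0$, and the last term
of \eqref{eq:K} is absent. The coefficients times $960$ are
\[
\begin{array}{l|rrrr|r}
 &\E[f^2]&2\,\E[fg]&\E[g^2]&-4\mu^2&\text{sum }(\nu_3)\\\hline
r^6&&-7&&&-7\\
r^5&&72&&&72\\
r^4&-12&-240&&-60&-312\\
r^2&&1440&52&3840&5332\\
r&&-3456&-3936&-7680&-15072\\
1&3840&10296&29280&-57120&-13704\\
r^{-1}&-9216&-15360&-81920&245760&139264\\
r^{-2}&5760&-6720&111360&-384000&-273600\\
r^{-3}&&40960&-75264&276480&242176\\
r^{-4}&&-46080&20608&-77760&-103232\\
r^{-5}&&27648&&&27648\\
r^{-6}&&-8640&&&-8640
\end{array}
\]

For $1\le r\le3/2$, the last term of \eqref{eq:K} can occur only in $K(r/2)$.
Its contribution to $\nu$ is
\[
\Delta=-\frac{(4+r)(4-3r)_+^5}{8640},
\]
which vanishes for $r\ge4/3$. We list it separately, expanded for $r<4/3$. The
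coefficients times $233280=4\cdot58320$ are
\[
\begin{array}{l|rrrr|r|r|r}
 &\E[f^2]&2\,\E[fg]-\Delta&\E[g^2]&-4\mu^2&\text{sum }(\nu_2)&\Delta
 &\text{total }(\nu_1)\\\hline
r^6&&5467&&&5467&6561&12028\\
r^5&&-37800&&&-37800&-17496&-55296\\
r^4&9372&79920&&-27380&61912&-58320&3592\\
r^3&&&&&0&311040&311040\\
r^2&&-56160&102748&&46588&-518400&-471812\\
r&&&-191520&&-191520&387072&195552\\
1&&17928&-4320&&13608&-110592&-96984\\
r^{-1}&&&241920&&241920&&241920\\
r^{-2}&&&-155520&&-155520&&-155520\\
r^{-4}&&&15552&&15552&&15552
\end{array}
\]
The sums are the four expressions in Theorem~2. This completes its proof, and
also proves \eqref{eq:diff}. $\blacksquare$

\end{document}
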